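# Rotated Frames in Multigrid Methods for Contact Problems: A Convergence Criterion and a Topological Obstruction

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how the choice of local coordinate frames affects the multigrid method of Ulbrich, Ulbrich and Bratzke for semismooth Newton systems in contact problems. The method rotates all coarse spaces by frames adapted to the contact normal. Its analysis requires a $W^{2,\infty}$ frame field, whereas on a closed spherical contact surface not even a continuous one exists. We admit arbitrary nodal frames on $\ell$ times uniformly refined grids with Lipschitz nodal normals. Our upper bounds assume a lower density bound for the active set and a regularization parameter at most of the order of the mesh size; the lower bounds need neither. We show that the contraction rate is bounded away from one if and only if the frames are uniformly bounded multipliers of $H^1$. In three dimensions, a quaternion formula provides such frames for contact surfaces of any topology. If, however, Lipschitz frames without a continuous extension into the body are prescribed on the contact surface, then the best rate over all interior frames is $1-\Theta(\ell^{-2})$. This happens for cylindrical coordinates on a pin. For a planar disc whose whole boundary is the contact boundary, no admissible frames avoid the loss.

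## 1 Introduction

In this paper, we study the multigrid method that M. Ulbrich, S. Ulbrich and Bratzke [20] proposed for contact problems. After Moreau–Yosida regularization and discretization by linear finite elements, a semismooth Newton step leads to a linear system with the bilinear form

$$a_\alpha(u,v)=a(u,v)+\alpha^{-1}\sum_{p\in\Gamma_\ell}\omega_p\,(n_p\cdot u(p))\,(n_p\cdot v(p)).\tag{1}$$

Here, $a$ is the Hessian of the energy, $\alpha>0$ is the regularization parameter, and $\Gamma_\ell$ is the set of active nodes on the contact boundary $\Gamma_C$. The $n_p$ are nodal normals and the $\omega_p$ are weights.

To keep coarse corrections in the kernel of the penalty term, the method attaches a frame $N(p)\in SO(d)$ to every node of the body, with last column $n_p$ on $\Gamma_C$. Coarse functions are those whose components in these frames are piecewise linear on a coarse grid. The convergence result [20, Thm. 7] assumes that the frames are the nodal values of a $W^{2,\infty}$ map.

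Such a map need not exist. If $\Gamma_C$ contains a whole sphere, as for a rigid ball in a cavity, the hairy ball theorem excludes even a continuous one. The algorithm only reads nodal values, however, and these can always be chosen. We therefore ask whether the assumption is merely a tool of the proof, or whether topology really slows the method down.

Let $E$ be the error propagation operator and $K=(1-\|E\|^2)^{-1}$. We work on uniformly refined grids with mesh size $h=2^{-\ell}$ and with uniformly Lipschitz normals. All upper bounds for $K$ assume $\alpha=O(h)$ and a lower density bound for the active set. The lower bounds hold for every $\alpha$ and every active set. The answer has three parts.

- For arbitrary frames, $c\mathcal M\le K\le C\mathcal M^3$, where $\mathcal M$ is essentially the squared multiplier norm of the frames on $H^1$ (Theorem 1). A necessary and sufficient condition thus replaces the $W^{2,\infty}$ hypothesis.
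- For $d=3$, an explicit formula gives frames with bounded $K$, whatever the topology of $\Gamma_C$ (Theorem 2).
- If Lipschitz frames are prescribed on $\Gamma_C$, the best value of $K$ over all interior frames is of order $1$ if they extend continuously into the body, and of order $\ell^2$ if they do not (Theorem 3).

The last two statements are compatible because point defects of a frame field are harmless in three dimensions, while line defects are not. Since $\pi_1(SO(3))=\mathbb Z_2$, a surface singularity of index two can remain a point defect. A singularity of index one, such as a pole of spherical coordinates, sends a line into the body. In the plane the normal determines the frame, and for a disc the loss cannot be avoided.

Among other multigrid approaches to contact, the monotone methods [8,12] and the block preconditioners in [17] need no interior frames, and our lower bounds do not concern them. Geometric conditions on unresolved Dirichlet sets, in the spirit of our density bound, go back to [13]. An interplay between topology and multigrid has been discussed for lattice gauge fields [2]. For the rotated hierarchy we know of no convergence result besides [20], and of no lower bound.

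Several of our tools come from elsewhere. We use the identity of Xu and Zikatanov [21] and the notion of a Sobolev multiplier [14]. The point defect behind Theorem 2 is Mermin's "boojum" in superfluid helium [15]. Its boundary values are the shortest-arc frames of computer graphics [7], and we select its direction by averaging, similarly to [9]. Logarithmic lower bounds for the energy of a vortex are classical [3,11,18]; see [6] for $\mathbb Z_2$ line defects. Such energy bounds account for one factor $\ell$. To obtain the second, we show that the energy concentrates on a set of capacity $O(1/\ell)$. For this we combine averages on many scales, as in [5], with a local variant of the random grids in [1].

Section 2 describes the setting, and section 3 proves the convergence criterion. Section 4 constructs frames in three dimensions. The topological obstruction is treated in section 5 and illustrated in section 6. Two technical proofs are given in the appendix.

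## 2 Problem setting

### 2.1 The discrete Newton system

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected polyhedral Lipschitz domain with a conforming triangulation $\mathcal T_0$. Let $\mathcal T_1,\dots,\mathcal T_\ell$, $\ell\ge1$, be nested, shape regular, uniform refinements with element diameters of order $2^{-k}$, and put $h=2^{-\ell}$. The sets $\Gamma_D$ and $\Gamma_C\neq\emptyset$ are disjoint unions of closed boundary faces of $\mathcal T_0$, and $\Gamma_D$ may be empty.

We write $H^1_D$ for the functions in $H^1(\Omega)$ that vanish on $\Gamma_D$. The linear finite element space $\mathcal S_k\subset H^1_D$ has the nodal basis $(\phi_p^k)$, and $\mathbf U_h=\mathcal S_\ell^d$. The nodes of $\mathcal T_\ell$ on $\Gamma_C$ form the set $\mathcal N_C$. The norms of $L^2(\Omega)$ and $H^1(\Omega)$ are $\|\cdot\|_0$ and $\|\cdot\|_1$, and the energy norm of (1) is $\|\cdot\|$. For matrices, $|\cdot|$ is the spectral norm.

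**Assumption (M)** The following holds with bounds independent of $\ell$.

1. The form
$$a(u,v)=\int_\Omega \mathcal C\nabla u:\nabla v+\mathcal D\nabla u\cdot v+\mathcal D\nabla v\cdot u+\mathcal Eu\cdot v\,dx$$
is coercive on $(H^1_D)^d$, with $\mathcal C$ and $\mathcal E$ symmetric, $\mathcal D\in L^3$ and $\mathcal E\in L^{3/2}$. Further, $\|\mathcal C-\mathcal C_0\|_{L^\infty}\le Ch$, where $\mathcal C_0$ is in $W^{1,\infty}$ on each element of $\mathcal T_0$.
2. The weights satisfy $ch^{d-1}\le\omega_p\le Ch^{d-1}$. The unit vectors $n_p$ satisfy $|n_p-n_q|\le L_n|p-q|$ for all $p,q\in\mathcal N_C$.

We fix an extension $\nu:\bar\Omega\to\mathbb R^d$ of the $n_p$ with $|\nu|\le1$ and Lipschitz constant at most $CL_n$. It is obtained by extending each component and projecting onto the unit ball.

*Example 1 (Curved elastic bodies)* Let the body be $\Phi(\Omega)$, where $\Phi$ is bi-Lipschitz and $C^2$ on each closed element of $\mathcal T_0$. Let its boundary be $C^2$ near $\Phi(\Gamma_C)$, and let the computational mesh have the nodes $\Phi(p)$. We pull the Lamé form back by the interpolant $\Phi_h$, keeping Cartesian components. The form is coercive if $\Gamma_D\ne\emptyset$ or if a positive mass term is present, as in an implicit time step. Since $\nabla\Phi_h=\nabla\Phi+O(h)$, part 1 of (M) then holds for large $\ell$. The area-weighted normals of [20] differ from the exact ones by $O(h)$, so both choices satisfy part 2. □

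The upper bounds use a second assumption.

**Assumption (T)** There holds $\alpha\le C_\alpha h$, and for all $p\in\Gamma_\ell$ and $h\le r\le1$ the ball $B_r(p)$ contains at least $c_T(r/h)^{d-1}$ active nodes.

The density bound holds for full contact and for the set of nodes in a fixed Lipschitz subdomain of $\Gamma_C$. We use it to prove the stability of a multilevel splitting. In [20, Lem. 8] this stability is stated for every active set, but we do not rely on that statement. Unlike [20], we do not treat adaptive grids.

### 2.2 The multilevel preconditioner

A *frame field* assigns a matrix $N(p)\in SO(d)$ to each vertex of $\mathcal T_\ell$. It is *admissible* if $N(p)e_d=n_p$ on $\mathcal N_C$. We set

$$Pv=\sum_p N(p)v(p)\,\phi^\ell_p,\qquad v\in\mathbf U_h .$$

Let $\mathcal B_k$ consist of the functions $\phi^k_pe_j$. For $k<\ell$ we omit $\phi_p^ke_d$ unless $\phi^k_p$ vanishes on $\Gamma_\ell$. The spaces $\mathcal W_k'=\operatorname{span}\mathcal B_k$ are nested, because a hat function is a nonnegative combination of finer ones. Following [20, sec. 5.4], the method uses the spaces $\mathcal W_k=P\mathcal W'_k$. For $k<\ell$ they lie in the kernel of the penalty term.

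**Algorithm MPRSN** [20]. *Correct exactly in $\mathcal W_0$. For $k=1,\dots,\ell$, perform $m$ symmetric Gauss–Seidel steps in $\mathcal W_k$ with respect to the basis $P\mathcal B_k$.*

Thus $E=(I-\Pi_J)\cdots(I-\Pi_0)$ with $a_\alpha$-orthogonal projections $\Pi_i$. The range of $\Pi_0$ is $\mathcal W_0$. For each $k\ge1$ and $\psi\in\mathcal B_k$, the projection $\Pi_\psi$ onto $\mathbb RP\psi$ occurs $2m$ times. The Xu–Zikatanov identity [21] states that

$$K:=\frac1{1-\|E\|^2}=\sup_{\|u\|=1}\ \inf_{\substack{u=\sum_i u_i\\ u_i\in\operatorname{ran}\Pi_i}}\ \sum_i\Big\|\Pi_i\sum_{j\ge i}u_j\Big\|^2 .\tag{2}$$

The number $K$ is also the condition number obtained with the symmetrized cycle as a preconditioner.

The constants $c,C>0$ may depend on $\mathcal T_0$, on the shape regularity and on the constants in the assumptions. They may depend on $m$ unless $m$ is displayed. They do not depend otherwise on $\ell$, $\alpha$, $\Gamma_\ell$ or the frames.

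## 3 Convergence analysis for arbitrary frames

Define a piecewise constant function $b$ and a number $\mathcal M$ by

$$b|_T=h^{-1}\max_{p,q\text{ vertices of }T}|N(p)-N(q)|\quad(T\in\mathcal T_\ell),\qquad \mathcal M=1+\sup_{0\neq\varphi\in H^1_D}\frac{\|b\varphi\|_0^2}{\|\varphi\|_1^2}.$$

If $N_h$ is the linear interpolant of the frames, then $b$ is equivalent to $|\nabla N_h|$. Hence $\mathcal M$ is bounded exactly when multiplication by $N_h$ is uniformly bounded on $(H^1_D)^d$.

**Theorem 1** *Let (M) hold and let the frame field be admissible.*

a) *For every $\alpha>0$ and every active set, $K\ge c\,\mathcal M/m$.*

b) *If (T) holds, then $K\le C\mathcal M^3$.*

c) *Let (T) hold, let $\Sigma\subset\bar\Omega$ be closed and nonempty, and put $\delta=h+\operatorname{dist}(\cdot,\Sigma)$. If $b\le C_\Sigma/\delta$, then*
$$K\le C(\ell+\mathcal H),\qquad \mathcal H=1+\sup_{0\ne\varphi\in H^1_D}\frac{\|\varphi/\delta\|_0^2}{\|\varphi\|_1^2}.$$

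We do not claim that the exponent in b) is optimal. The proof occupies the remainder of this section.

### 3.1 Auxiliary norm estimates

For a sequence $\mathbf v=(v_k)_{0\le k\le \ell}$ with $v_k\in\mathcal S_k^d$, let $|||\mathbf v|||^2=\sum_k4^k\|v_k\|_0^2$. Let $Q_k$ be the $L^2$-projection onto $\mathcal S_k$, and $Q_{-1}=0$. We use the classical estimates [4,16]

$$\Big\|\sum_kv_k\Big\|_1\le C|||\mathbf v|||,\qquad \sum_k4^k\big(\|(Q_k-Q_{k-1})v\|_0^2+\|v-Q_kv\|_0^2\big)\le C\|v\|_1^2\quad(v\in\mathbf U_h).\tag{3}$$

On each $T\in\mathcal T_\ell$, let $\bar N$ be the frame at one fixed vertex. We define the linear operator $Rv=\nabla Pv-\bar N\nabla v$.

**Lemma 1** *For $v\in\mathbf U_h$ and $T\in\mathcal T_\ell$ there holds $|Pv|\le\max_T|v|$ and $|Rv|\le Cb\max_T|v|$ on $T$. The norms $\|Pv\|_{L^2(T)}$ and $\|v\|_{L^2(T)}$ are uniformly equivalent, and*

$$\|P^{-1}v\|_1\le C(\|v\|_1+\|bv\|_0),\qquad 2^k\|\psi\|_0\le C\|P\psi\|\quad(\psi\in\mathcal B_k).\tag{4}$$

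*Proof* The operator $P$ preserves the length of nodal values, and $Pv-\bar Nv=\sum_p(N(p)-\bar N)v(p)\phi^\ell_p$ on $T$. This gives the local statements. Applying them to the frames $N(p)^T$ gives the first part of (4).

For $\psi=\phi e_j\in\mathcal B_k$ we have $\phi(p)=|P\psi(p)|$ at all fine nodes. Hence $|\phi(p)-\phi(q)|\le|P\psi(p)-P\psi(q)|$, and $2^k\|\psi\|_0\le C\|\nabla\psi\|_0\le C\|\nabla P\psi\|_0$. Coercivity completes the proof. □

Given $\mathbf v$, let $v_k^*$ equal, on each $T\in\mathcal T_\ell$, the mean value of $\sum_p|v_k(p)|\phi_p^k$. Then $\max_T|v_k|\le(d+1)v_k^*$, so that

$$|Pv_k|+h|\nabla v_k|\le Cv_k^*,\qquad|Rv_k|\le Cbv_k^*,\qquad\|v_k^*\|_0\le C\|v_k\|_0 .\tag{5}$$

We put $v^*=\sum_kv^*_k$ and $G_{\mathbf v}=\max_j|\nabla\sum_{k\le j}v_k|$.

**Lemma 2** *For every sequence $\mathbf v$,*
$$\|G_{\mathbf v}\|_0+\|v^*\|_{L^6}\le C|||\mathbf v|||,\qquad\|bv^*\|_0\le C\mathcal M^{1/2}|||\mathbf v||| .$$

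*Proof* See appendix A.1.

In the next lemma $\Sigma$ may be empty, in which case $1/\delta=0$.

**Lemma 3** *Let (T) hold and let $u=Pv\in\mathbf U_h$. Then $v=\sum_kv_k$ with $v_k\in\mathcal W_k'$ and*
$$|||\mathbf v|||\le C(\|v\|_1+\|v/\delta\|_0+\|u\|).$$
*For $k<\ell$, the functions $v_0,\dots,v_k$ vanish on all $T\in\mathcal T_k$ with $\operatorname{dist}(T,\Sigma)\le2^{-k}$.*

*Proof* See appendix A.2.

The following estimate replaces the strengthened Cauchy–Schwarz inequality [20, Lem. 10]. As for a paraproduct, we sum over the levels before taking absolute values. This avoids second derivatives of the frames.

**Lemma 4** *For sequences $\mathbf v$ and $\mathbf w$, put*
$$z_k=\sum_{j>k}v_j,\qquad\sigma_k=\mathcal C\nabla Pz_k+\mathcal D^TPz_k,\qquad Y=|||\mathbf v|||+\|bv^*\|_0 .$$
*Then $\|\max_k|\sigma_k|\|_0\le CY$ and*

$$\sum_ka(Pw_k,Pz_k)\le C|||\mathbf w|||\,Y+\sum_k\int_\Omega Rw_k:\sigma_k\,dx.\tag{6}$$

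*Proof* By (5), $|\nabla Pz_k|\le C(G_{\mathbf v}+bv^*)$ and $|Pz_k|\le Cv^*$. Lemma 2 and Hölder's inequality give the bound for $\sigma_k$. Next,

$$a(Pw_k,Pz_k)=\int_\Omega Rw_k:\sigma_k+\bar N\nabla w_k:\sigma_k+Pw_k\cdot(\mathcal D\nabla Pz_k+\mathcal EPz_k)\,dx .$$

The sum of the third terms is at most
$$C\int_\Omega w^*\big(|\mathcal D|(G_{\mathbf v}+bv^*)+|\mathcal E|v^*\big)dx\le C|||\mathbf w|||\,Y.$$

The sum of the second terms equals

$$\sum_j\int_\Omega\nabla\Big(\sum_{k<j}w_k\Big):\bar N^T(\mathcal C\nabla Pv_j+\mathcal D^TPv_j)\,dx .$$

Define $\hat{\mathcal C}A=N_h^T\mathcal C_0(N_hA)$. This tensor is bounded, and on each element of $\mathcal T_0$ it is Lipschitz with $|\nabla\hat{\mathcal C}|\le C(1+b)$. From $|N_h-\bar N|\le hb$ and (5) we obtain

$$|\bar N^T(\mathcal C\nabla Pv_j+\mathcal D^TPv_j)-\hat{\mathcal C}\nabla v_j|\le C(1+b+|\mathcal D|)v_j^* .$$

Up to an error of at most $C\int G_{\mathbf w}(1+b+|\mathcal D|)v^*\le C|||\mathbf w|||\,Y$, we are left with $\sum_{k<j}\int\nabla w_k:\hat{\mathcal C}\nabla v_j$.

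We integrate by parts on each $T\in\mathcal T_k$, where $\nabla w_k$ is constant. The volume terms are bilinear in $\nabla w_k$ and $v_j$, with coefficients $\nabla\hat{\mathcal C}$ that do not depend on $k$ or $j$. Summing over $k<j$ first bounds them by $C\int(1+b)G_{\mathbf w}v^*\le C|||\mathbf w|||\,Y$. By inverse inequalities, the boundary term on $T$ is at most

$$C\|\nabla w_k\|_{L^2(\partial T)}\|v_j\|_{L^2(\partial T)}\le C2^{(k-j)/2}\,2^k\|w_k\|_{L^2(T)}\,2^j\|v_j\|_{L^2(T)} .$$

These terms add up to at most $C|||\mathbf w|||\,|||\mathbf v|||$. □

### 3.2 Application of the Xu–Zikatanov identity

*Proof of Theorem 1 a)* For every decomposition $u=\sum_iu_i$ as in (2),

$$\sum_ia_\alpha\Big(u_i,\Pi_i\sum_{j\ge i}u_j\Big)=\tfrac12\|u\|^2+\tfrac12\sum_i\|u_i\|^2 .$$

By the Cauchy–Schwarz inequality, the sum in (2) is therefore at least $\frac14\sum_i\|u_i\|^2$. Let $Pv_k$ be the sum of the $u_i$ on level $k$. Lemma 1 and the bounded overlap of the basis functions give $|||\mathbf v|||^2\le Cm\sum_i\|u_i\|^2$. With (3) we conclude that

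$$\|P^{-1}u\|_1^2\le CmK\|u\|^2\qquad\forall\,u\in\mathbf U_h .\tag{7}$$

For $\varphi\in\mathcal S_\ell$ and $1\le j\le d$, let $u^j$ have the nodal values $\varphi(p)(I-\nu(p)\nu(p)^T)e_j$, and put $v^j=P^{-1}u^j$. The penalty term vanishes on $u^j$, so $\|u^j\|\le C\|\varphi\|_1$. For vertices $p,q$ of $T\in\mathcal T_\ell$,

$$(N(p)-N(q))^Tu^j(p)=v^j(p)-v^j(q)-N(q)^T(u^j(p)-u^j(q)).$$

For $d\le3$, the largest singular value of a difference of two rotations is at least double. Thus $(N(p)-N(q))^T$ attains its norm at a unit vector orthogonal to $\nu(p)$, and $I-\nu(p)\nu(p)^T$ fixes this vector. It follows that

$$|N(p)-N(q)|\,|\varphi(p)|\le Ch\sum_j(|\nabla v^j|+|\nabla u^j|)\quad\text{on }T.$$

We choose the vertex $p$ at which $|\varphi|$ is largest, integrate, and use (7). This gives $\|b\varphi\|_0^2\le CmK\|\varphi\|_1^2$.

For general $\varphi\in H^1_D$ there is $\varphi_h\in\mathcal S_\ell$ with $h^{-1}\|\varphi-\varphi_h\|_0+\|\varphi_h\|_1\le C\|\varphi\|_1$, see [19]. Since $b\le2/h$ and $K\ge1$, we obtain $\mathcal M\le CmK$. □

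*Proof of Theorem 1 b) and c)* Let $\|u\|=1$ and take $\mathbf v$ from Lemma 3, with $\Sigma=\emptyset$ in case b). For $k\ge1$ write $v_k=\sum_{\psi\in\mathcal B_k}c_\psi\psi$. In (2) we assign $Pv_0$ to $\Pi_0$, the function $c_\psi P\psi$ to the first occurrence of $\Pi_\psi$, and zero to its other occurrences. Each $P\psi$ couples with a bounded number of basis functions on its own level. Hence the sum in (2) is at most $C(J_1+J_2)$, where

$$J_1=\|Pv_0\|^2+\sum_{k\ge1}\sum_{\psi\in\mathcal B_k}\|c_\psi P\psi\|^2,\qquad J_2=\|\Pi_0Pz_0\|^2+\sum_{1\le k<\ell}\ \sum_{\psi\in\mathcal B_k}\|\Pi_\psi Pz_k\|^2 .$$

Penalty terms enter $J_1$ only on level $\ell$, and they add up to the penalty term of $u$. For the other terms we apply (5) to each $c_\psi\psi$ and use $\sum_{k,\psi}(c_\psi\psi)^*\le d\,v^*$. This yields

$$J_1\le1+CY^2.\tag{8}$$

Define $Pw_0=\Pi_0Pz_0$, $Pw_k=\sum_{\psi\in\mathcal B_k}\Pi_\psi Pz_k$ for $1\le k<\ell$, and $w_\ell=0$. These functions lie in the kernel of the penalty term, so $J_2=\sum_ka(Pw_k,Pz_k)$. Lemma 1, bounded overlap and $\|Rw_k\|_0\le\|\nabla Pw_k\|_0+\|\nabla w_k\|_0$ give

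$$|||\mathbf w|||^2+\sum_k\|Rw_k\|_0^2\le CJ_2.\tag{9}$$

b) By (4) and Lemma 3, $|||\mathbf v|||\le C\mathcal M^{1/2}$. Lemma 2 then gives $Y\le C\mathcal M$. The last sum in (6) is at most $C\|bw^*\|_0Y\le C\mathcal M^{1/2}|||\mathbf w|||\,Y$. With (9) we find $J_2\le C\mathcal M^{3/2}J_2^{1/2}$, and (8) completes the proof.

c) On each fine element, $\delta$ varies by a bounded factor. Lemmas 1 and 3 therefore give $|||\mathbf v|||^2\le C\mathcal H$.

Call $T\in\mathcal T_\ell$ *$k$-near* if $k<\ell$ and $\operatorname{dist}(T,\Sigma)\le2^{-k}$, and *$k$-far* otherwise. If $T$ is $k$-far, then $2^{-k}\le\delta$ on $T$. Hence the sum of $4^{-k}b^2$ over these $k$ is bounded, and every sequence $\mathbf w$ satisfies

$$b\sum_{k:\ T\text{ is }k\text{-far}}w_k^*\le C\Big(\sum_k4^k(w_k^*)^2\Big)^{1/2}\quad\text{on }T.\tag{10}$$

Since $v_k^*=0$ on $k$-near elements, (10) applied to $\mathbf v$ gives $Y\le C\mathcal H^{1/2}$. By (10) again, the far elements contribute at most $C|||\mathbf w|||\,Y$ to the last sum in (6).

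On $k$-near elements $Pz_k=u$. There, $\sigma_k$ coincides with $\mathcal C\nabla u+\mathcal D^Tu$, whose $L^2$-norm is bounded. By (9), these elements contribute at most $C\sum_k\|Rw_k\|_0\le C(\ell J_2)^{1/2}$. Altogether $J_2\le C(\mathcal H+\ell)$, and (8) gives the assertion. □

## 4 Construction of frames in three dimensions

A nonzero quaternion $\zeta=(s,w)\in\mathbb R\times\mathbb R^3$ defines the rotation

$$\mathcal R(\zeta)x=|\zeta|^{-2}\big((s^2-|w|^2)x+2(w\cdot x)w+2s\,w\times x\big).$$

For a unit vector $\xi$, choose $N_\xi\in SO(3)$ with $N_\xi e_3=\xi$ and set

$$\zeta(x)=\big(1+\xi\cdot\nu(x)+\operatorname{dist}(x,\mathcal N_C),\ \xi\times\nu(x)\big),\qquad N(p)=\mathcal R(\zeta(p))N_\xi .\tag{11}$$

The distance term prevents $\zeta$ from vanishing inside the body.

**Theorem 2** *Let $d=3$, let (M) hold, and let $0<\varepsilon<1$. For all $\xi\in S^2$ outside a set of normalized measure at most $\varepsilon$, which may depend on $\ell$, the frames (11) are well defined and admissible, and $\mathcal M\le C\varepsilon^{-2/3}$. If (T) holds as well, then $K\le C\varepsilon^{-2}$.*

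*Proof* Let $\lambda$ be the measure on $S^2$ that places the mass $h^2$ at $-n_p$ for each $p\in\mathcal N_C$. Its total mass is bounded. By the weak type inequality for the Hardy–Littlewood maximal function, all $\xi$ outside a set of normalized measure $\varepsilon$ satisfy

$$\lambda(B_t(\xi))\le\Lambda t^2\quad\forall\,t>0,\qquad\text{where }\Lambda=C/\varepsilon\ge1.\tag{12}$$

Fix such a $\xi$. Then $\xi\ne-n_p$ for all $p\in\mathcal N_C$.

At a contact node, put $s=\xi\cdot n_p$. We have $|\zeta(p)|^2=2(1+s)=|n_p+\xi|^2>0$ and $(\xi\times n_p)\times\xi=n_p-s\xi$. This gives $\mathcal R(\zeta(p))\xi=s\xi+(n_p-s\xi)=n_p$. Moreover, $|\zeta|\ge\operatorname{dist}(\cdot,\mathcal N_C)$ everywhere. The frames are thus well defined and admissible.

The map $\zeta$ is uniformly Lipschitz, and $|\mathcal R(\zeta)-\mathcal R(\zeta')|\le C|\zeta-\zeta'|/|\zeta|$. Together with $b\le2/h$ this shows

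$$b\le C/(h+|\zeta|).$$

Let $t\le1$ and $b(x)>1/t$. Then $h\le Ct$ and $|\zeta(x)|\le Ct$. A nearest contact node $p$ therefore satisfies $|x-p|\le Ct$ and $|n_p+\xi|=|\zeta(p)|\le Ct$.

Choose a maximal $t$-separated set of contact nodes with the latter property. The open balls of radius $t/2$ around them are disjoint. Each contains at least $c(t/h)^2$ contact nodes $q$, all of which satisfy $|n_q+\xi|\le C't$. By (12) there are at most $C\Lambda$ such balls. Hence

$$|\{b>1/t\}|\le C\Lambda t^3,$$

which is trivial for $t>1$. It follows that $\int_Ab^2\le C\Lambda^{2/3}|A|^{1/3}$ for all measurable $A\subset\Omega$.

We conclude by the usual truncation argument. For $\varphi\in H^1(\Omega)$ and $j\in\mathbb Z$, let $A_j=\{|\varphi|>2^j\}$ and $\varphi_j=\min\{(|\varphi|-2^{j-1})_+,2^{j-1}\}$. Sobolev's inequality gives $4^j|A_j|^{1/3}\le C\|\varphi_j\|_1^2$, and $\sum_j\|\varphi_j\|_1^2\le\|\varphi\|_1^2$. Therefore

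$$\|b\varphi\|_0^2\le\sum_j4^{j+1}\int_{A_j}b^2\le C\Lambda^{2/3}\|\varphi\|_1^2 .$$

The bound for $K$ follows from Theorem 1 b). □

## 5 The topological obstruction

Let $X\subset\Gamma_C$ be a union of closed faces of a fixed grid that forms a $(d-1)$-manifold, possibly with boundary. Let $g:X\to SO(d)$ be Lipschitz and independent of $\ell$. We say that frames *follow $g$* if

$$|N(p)-g(p)|\le C_gh\qquad\text{for all nodes }p\in X.$$

In this section, constants may also depend on $X$, $g$ and $C_g$.

**Theorem 3** *Let (M) hold.*

a) *Suppose that $g$ has no continuous extension $\bar\Omega\to SO(d)$. Then every admissible frame field that follows $g$ satisfies $\mathcal M\ge c\ell^2$. Consequently, $K\ge c\ell^2/m$ for every $\alpha>0$ and every active set.*

b) *Let $X=\Gamma_C$ and let (T) hold. Any admissible frames on $\mathcal N_C$ that follow $g$ can be completed to a frame field with $K\le C\ell^2$. If $g$ has a continuous extension, they can be completed so that $K\le C$.*

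*Remark 1* In the situation of a), a level independent rate would require at least $c\ell^2$ smoothing steps.

### 5.1 Auxiliary results

Let $\pi=\mathbb Z$ for $d=2$ and $\pi=\mathbb Z_2$ for $d=3$. All chains have coefficients in $\pi$. The group $GL^+$ of matrices with positive determinant deformation retracts onto $SO(d)$, and $H_1(SO(d);\pi)\cong\pi$.

**Lemma 5** *The map $g$ has no continuous extension if and only if there is a 2-chain $S_0$ in $\bar\Omega$ with boundary in $X$ and $g_*[\partial S_0]\ne0$. If $g$ has a continuous extension, then it has a Lipschitz extension.*

*Proof* We have $\pi_1(SO(d))=\pi$ and $\pi_2(SO(d))=0$. By obstruction theory [10, sec. 4.3], $g$ extends if and only if one class in $H^2(\bar\Omega,X;\pi)$ vanishes. Its value on a relative cycle $S_0$ is $g_*[\partial S_0]$. These values determine the class. For $d=3$ this holds because $\pi$ is a field, and for $d=2$ because $H_1(\bar\Omega,X;\mathbb Z)$ is torsion free by Lefschetz duality.

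Given a continuous extension, approximate it by a smooth matrix-valued map. Near $X$, blend this map with a matrix-valued Lipschitz extension of $g$. The result can be kept within distance $1/2$ of $SO(d)$, and its orthogonal polar factor is the required map. □

The next lemma involves a regular simplicial grid on $\rho\mathbb Z^d$, which is unrelated to the finite element grids. We displace its vertices independently and uniformly in balls of radius $\rho$. The resulting piecewise affine map, which need not be injective, is denoted by $\Xi$.

**Lemma 6** a) *If $\tau$ is a grid simplex of dimension $j\in\{1,2\}$ and $Q$ is a cube of side $r\le\rho$, then $\Xi(\tau)$ meets $Q$ with probability at most $C(r/\rho)^{d-j}$.*

b) *There is $p_0=p_0(d)>0$ with the following property. Suppose that each of finitely many grid triangles is assigned an event of probability at most $p_0$ that depends only on the displacements of its vertices. Then the displacements can be chosen so that none of these events occurs.*

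*Proof* a) The map $\Xi$ is uniformly Lipschitz. If $\Xi(\tau)$ meets $Q$, the points $x\in\tau$ with $\operatorname{dist}(\Xi(x),Q)\le r$ therefore fill at least a fraction $c(r/\rho)^j$ of $\tau$. For fixed $x\in\tau$, one barycentric coordinate is at least $1/3$, so $\Xi(x)$ has a density bounded by $C\rho^{-d}$. Fubini's theorem gives the claim.

b) Let each vertex belong to at most $D$ triangles. We fix the displacements one at a time. By Markov's inequality, each can be chosen so that none of the at most $D$ affected conditional probabilities grows by more than the factor $D+1$. In the end, every conditional probability is $0$ or $1$ and at most $(D+1)^3p_0$. It suffices to take $p_0<(D+1)^{-3}$. □

### 5.2 Proof of the lower bound

Since $\mathcal M\ge1$, we may assume in Theorem 3 a) that $\ell$ is large. We put $\rho=2^{-\ell/4}$ and $\mathcal I=\{k\in\mathbb N:\ell/2\le k\le\ell\}$.

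*Step 1: Extension across $X$.* Let $\kappa:\partial\Omega\times[0,1]\to\mathbb R^d\setminus\Omega$ be a bi-Lipschitz exterior collar with $\kappa(x,0)=x$. Let $X^\circ$ be the relative interior of $X$. The set $U=\Omega\cup\kappa(X^\circ\times[0,1))$ is open and disjoint from $\Gamma_D$.

Define $F=N_h$ in $\Omega$ and $F(\kappa(x,t))=N_h(x)$ on the collar. We extend $g$ to the collar in the same way and set $b=1$ there. Since the frames follow $g$, we have $|F-g|\le Ch$ on the collar, and

$$|F|\le1,\qquad|\nabla F|\le Cb,\qquad\operatorname{dist}(F,SO(d))\le Chb\qquad\text{in }U.\tag{13}$$

Take $S_0$ from Lemma 5. We push its boundary into $X^\circ$ and then into the collar, and we push the rest of the chain into $\Omega$. This gives a compact 2-chain $S$ in $U$ whose boundary $\gamma$ lies in $U\setminus\bar\Omega$ and satisfies $g_*[\gamma]\ne0$. Fix $r_0>0$ such that the $10r_0$-neighborhood of $S$ lies in $U$ and that of $\gamma$ lies in $U\setminus\bar\Omega$. All that follows takes place within distance $6r_0$ of $S$.

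*Step 2: A defect measure.* Let $F_k$ be the convolution of $F$ with an even standard mollifier of radius $2^{-k}$. Define

$$\beta_k=\operatorname{dist}(F_k,SO(d))+|F_k-F_{k+1}|,\qquad\mu(A)=\sum_{k\in\mathcal I}4^k\int_A\beta_k^2\,dx .$$

We claim that

$$\mu(A)\le C\mathcal M\|\varphi\|^2_{H^1(U)}\tag{14}$$

whenever $\varphi$ is Lipschitz, has compact support in $U$, and equals one within distance $\rho$ of $A$.

Indeed, $\beta_k\le2|F-F_k|+|F-F_{k+1}|+Chb$ by (13). On $A$ we may replace $F$ by $\varphi F$ in these differences. Plancherel's theorem and the bound $\sum_k4^k\min\{1,(2^{-k}s)^4\}\le Cs^2$ give

$$\sum_k4^k\|\varphi F-(\varphi F)_k\|_{L^2}^2\le C\|\nabla(\varphi F)\|^2_{L^2}.$$

Since $\sum_{k\le\ell}4^kh^2\le2$, we find $\mu(A)\le C(\|\nabla\varphi\|^2_{L^2}+\|b\varphi\|^2_{L^2})$. This proves (14).

Call a point *$k$-bad* if $\beta_k\ge1$ there. At every other point, the segment from $F_k$ to $F_{k+1}$ lies in $GL^+$. The function $\beta_k$ has Lipschitz constant at most $C2^k$. Hence a dyadic cube $Q$ of side $2^{-k}$ that contains a $k$-bad point satisfies

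$$4^k\int_Q\beta_k^2\,dx\ge c\,2^{-k(d-2)}.\tag{15}$$

*Step 3: Light triangles carry no defect.* Let $\mathcal K$ be the complex formed by the $d$-simplices of the $\rho$-grid that meet the $3r_0$-neighborhood of $S$. For a triangle $\tau$ of $\mathcal K$, let $B_\tau$ be its $3\rho$-neighborhood. Given $\varepsilon>0$, we call $\tau$ *light* if

$$\mu(B_\tau)\le\varepsilon\ell\rho^{d-2},$$

and *heavy* otherwise. Within distance $6r_0$ of $\gamma$ we have $\beta_k\le C2^{-k}$ for $k\in\mathcal I$. Triangles within distance $5r_0$ of $\gamma$ thus satisfy $\mu(B_\tau)\le C\ell\rho^d$ and are light for large $\ell$.

For a light triangle $\tau$, consider two properties:

(i) for all $k\in\mathcal I$, the set $\Xi(\partial\tau)$ contains no $k$-bad point;

(ii) for some $k\in\mathcal I$, the set $\Xi(\tau)$ contains no $k$-bad point.

Let $m_k$ count the dyadic cubes of side $2^{-k}$ in $B_\tau$ that contain a $k$-bad point. By (15), $\sum_{k\in\mathcal I}m_k(2^{-k}/\rho)^{d-2}\le C\varepsilon\ell$. Lemma 6 a) now gives

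$$\mathbb P(\text{(i) fails})\le C\sum_{k\in\mathcal I}m_k\Big(\frac{2^{-k}}\rho\Big)^{d-1}\le C\varepsilon\ell\,2^{-\ell/4},\qquad\mathbb P(\text{(ii) fails})\le\frac C{|\mathcal I|}\sum_{k\in\mathcal I}m_k\Big(\frac{2^{-k}}\rho\Big)^{d-2}\le C\varepsilon .$$

We fix $\varepsilon$, independently of $\ell$, so small that Lemma 6 b) applies. We then choose $\Xi$ such that (i) and (ii) hold for all light triangles. By (i), the loops $F_k\circ\Xi|_{\partial\tau}$, $k\in\mathcal I$, are homotopic in $GL^+$. By (ii), they are contractible.

*Step 4: Locating heavy triangles.* Let $\tilde F=F_\ell\circ\Xi$ on the edges of light triangles. Since $GL^+$ is connected, $\tilde F$ extends to a continuous map from the 1-skeleton of $\mathcal K$ to $GL^+$. Put $\chi(\tau)=\tilde F_*[\partial\tau]\in\pi$, and call $\tau$ *charged* if $\chi(\tau)\ne0$. By Step 3, charged triangles are heavy.

Simplicial approximation gives a 2-chain $S'$ in $\mathcal K$ within distance $C\rho$ of $S$. Its boundary $\gamma'$ is homologous to $\gamma$ in the $C\rho$-neighborhood of $\gamma$. There, $\tilde F$ is uniformly close to $g$. Hence

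$$\chi(S')=\tilde F_*[\gamma']=g_*[\gamma]\ne0.\tag{16}$$

For $d=2$ this yields a heavy triangle, and we let $Z$ be its barycenter.

Now let $d=3$. Every tetrahedron of $\mathcal K$ has an even number of charged faces, which we group in pairs. This arranges the charged triangles in sequences without repetition, in which consecutive members share a tetrahedron. Each sequence is either closed or ends on the boundary of $\mathcal K$. By (16), one sequence contains an odd number of triangles of $S'$. Consider the polygon through the barycenters of its triangles and tetrahedra.

We claim that this polygon has length at least $r_0$. Otherwise it cannot reach the boundary of $\mathcal K$, so it is closed. It also lies in a ball of radius $r_0$ centered on a heavy triangle, and this ball misses $\gamma'$. Its linking number with $\gamma'$ modulo two is therefore zero. But this number is the parity of its intersections with $S'$, which is odd.

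We let $Z$ be a piece of this polygon of length $r_0$. It meets at least $c/\rho$ heavy triangles.

*Step 5: A test function.* Let $A$ be the union of the sets $B_\tau$ over the heavy triangles that meet $Z$. These sets have bounded overlap, so in both dimensions

$$\mu(A)\ge c\ell .$$

The $\rho$-neighborhood of $A$ lies within distance $C_1\rho$ of $Z$. We take

$$\varphi=\min\Big\{1,\ \frac{\log_+(r_0/\operatorname{dist}(\cdot,Z))}{\log(r_0/(C_1\rho))}\Big\}.$$

For $r\le r_0$, the $r$-neighborhood of $Z$ has measure at most $Cr^2$. Summation over dyadic values of $r$ gives $\|\varphi\|_{H^1(U)}^2\le C/\log(1/\rho)\le C/\ell$. Now (14) reads $c\ell\le C\mathcal M/\ell$. Together with Theorem 1 a), this proves Theorem 3 a). □

### 5.3 Proof of the upper bounds

Changing the frames on $\mathcal N_C$ by $O(h)$ changes $b$ by $O(1)$. It thus suffices to estimate $b$ for the nodal values of an extension of $g$. If $g$ extends continuously, Lemma 5 gives $b\le C$, and Theorem 1 b) applies.

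In general, we first extend $g$ to a Lipschitz map on the edges of $\mathcal T_0$. Into each triangle not contained in $\Gamma_C$, we extend it constantly along rays from the barycenter. For $d=3$ we then do the same in each tetrahedron. The resulting map is locally Lipschitz outside a set $\Sigma$ consisting of finitely many points ($d=2$) or segments ($d=3$). Its gradient is bounded by $C/\operatorname{dist}(\cdot,\Sigma)$. With arbitrary frames at nodes where the map is undefined, we obtain $b\le C/\delta$.

For $\varphi\in H^1_0(B_R)$ in the plane, the logarithmic Hardy inequality states that

$$\int\frac{\varphi^2}{|x|^2\log^2(R/|x|)}\,dx\le4\int|\nabla\varphi|^2dx .$$

We extend $\varphi\in H^1(\Omega)$ boundedly to a function with fixed compact support in $\mathbb R^d$. We then apply the inequality around each point of $\Sigma$, or in the planes orthogonal to the line through each segment. Since $r\log(R/r)\le C\ell(h+r)$, this gives $\mathcal H\le C\ell^2$. Theorem 1 c) proves Theorem 3 b). □

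## 6 Examples: pin, ball and disc

We work in the setting of Example 1 and assume (M) and (T).

*Example 2 (Pin in a bore)* Let the body be a solid circular cylinder clamped at one end, and let $\Gamma_C$ be a band around its lateral surface. The natural frames are $g=(e_\theta,e_z,e_r)$. Along a circle around the pin they make one full turn, which generates $\pi_1(SO(3))$. This circle bounds a cross-section, so $g$ has no continuous extension. By Theorem 3, the best interior frames give $c\ell^2\le K\le C\ell^2$.

Now let the two tangent vectors make one additional turn about the normal along the circle. The loop becomes contractible, and a level independent rate is attainable. The bilinear form (1) is the same in both cases. □

*Example 3 (Ball in a cavity)* Let $\Gamma_C$ be a whole sphere. No continuous admissible frame field exists, so [20, Thm. 7] does not apply. The frames of spherical coordinates make one full turn along the equator, which bounds a hemisphere. Theorem 3 a), with $X$ a band around the equator, gives $K\ge c\ell^2$ for every choice of the interior frames. In contrast, the frames of Theorem 2 give $K\le C$. □

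**Corollary 1** *Let $d=2$ in the setting of this section, and let $K_{\min}$ be the infimum of $K$ over all admissible frame fields. If $\Gamma_C=\partial\Omega$ and the number of holes of $\Omega$ is different from one, then $c\ell^2\le K_{\min}\le C\ell^2$. In all other cases $K_{\min}\le C$.*

*Proof* Every admissible frame field follows the unique $g$ whose last column is the exact normal. A nonzero relative 2-cycle exists only if $\Gamma_C=\partial\Omega$, and it is then a multiple of $\Omega$. The total winding number of the normal along $\partial\Omega$ is, up to sign, one minus the number of holes. Now apply Lemma 5 and Theorem 3. □

Adapting the frames only to the active nodes does not help when all contact nodes are active, as in a shrink fit. One extra unknown per node does.

*Remark 2* For $d=2$, append a third component with the $H^1$ inner product as its bilinear form and with zero right-hand side, and use the normals $(n_p,0)$. The enlarged system has the original solution, padded by zero. The frames $N(p)=\mathcal R(1,e_3\times(\nu(p),0))\in SO(3)$ are admissible and uniformly Lipschitz. The proof of Theorem 1 b) does not use that the number of components equals $d$. Under (M) and (T), the method therefore converges at a level independent rate for the enlarged system.

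## A Appendix

### A.1 Proof of Lemma 2

The function $v^*$ is the elementwise mean of $\tilde v=\sum_{k,p}|v_k(p)|\phi_p^k\in\mathcal S_\ell$, and $\|\tilde v\|_1\le C|||\mathbf v|||$ by (3). The bounds for $v^*$ follow from Jensen's inequality, Sobolev's inequality and the definition of $\mathcal M$.

Let $A_j$ denote elementwise averaging on $\mathcal T_j$, and put $v=\sum_kv_k$. Then

$$\nabla\sum_{k\le j}v_k=A_j\nabla v-\sum_{k>j}A_j\nabla v_k .$$

Doob's inequality and (3) give $\|\max_j|A_j\nabla v|\|_0\le C|||\mathbf v|||$. For $T\in\mathcal T_j$ and $k>j$, the divergence theorem and an inverse inequality yield

$$\|A_j\nabla v_k\|_{L^2(T)}\le C2^{j/2}\|v_k\|_{L^2(\partial T)}\le C2^{(j-k)/2}\,2^k\|v_k\|_{L^2(T)} .$$

Hence $\sum_j\|\sum_{k>j}A_j\nabla v_k\|_0^2\le C|||\mathbf v|||^2$, which also bounds the maximum over $j$. □

### A.2 Proof of Lemma 3

For $k<\ell$, we obtain $y_k\in\mathcal W'_k$ from $Q_kv$ by deleting two groups of coefficients. The first consists of all coefficients at vertices of elements $T\in\mathcal T_k$ with $\operatorname{dist}(T,\Sigma)\le2^{-k}$. The second consists of those whose basis function is missing from $\mathcal B_k$.

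Put $y_{-1}=0$, $y_\ell=v$ and $v_k=y_k-y_{k-1}$. The vanishing property holds by construction. In view of (3), it remains to bound $\sum_{k<\ell}4^k\|Q_kv-y_k\|_0^2$.

The first group contributes at most

$$C\sum_k4^k\big(\|v-Q_kv\|_0^2+\|v\|^2_{L^2(\{\delta\le C2^{-k}\})}\big)\le C(\|v\|_1^2+\|v/\delta\|_0^2).$$

For the second group, let $f=v\cdot e_d$ and $f_k=Q_kf$. If $\phi_p^ke_d\notin\mathcal B_k$, then (T) provides at least $c(2^{-k}/h)^{d-1}$ active nodes $q$ within distance $C2^{-k}$ of $p$. For each of them,

$$|f_k(p)|\le|f_k(p)-f_k(q)|+|f_k(q)-f(q)|+|n_q\cdot u(q)| .$$

The points $p$ and $q$ are joined in $\bar\Omega$ by a path of length at most $C2^{-k}$. The square of the first term is therefore at most $C2^{k(d-2)}\|\nabla f_k\|^2_{L^2(\Omega\cap B_{C2^{-k}}(p))}$.

We square the inequality, average over $q$, multiply by $2^{-k(d-2)}$ and sum over $p$. The contribution of level $k$ is then at most

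$$C\big(\|\nabla f_k\|^2_{L^2(\Omega_k)}+2^k\|f-f_k\|^2_{L^2(\Gamma_C)}+2^k\alpha\|u\|^2\big),\tag{17}$$

where $\Omega_k$ is the strip of width $C2^{-k}$ along $\Gamma_C$. Since $\alpha\le C_\alpha h$, the last terms add up to at most $C\|u\|^2$.

Put $\Delta_j=f_j-f_{j-1}$. For $j\le k$, the strip $\Omega_k$ fills at most a fraction $C2^{j-k}$ of each element of $\mathcal T_j$. Together with inverse inequalities, this gives

$$\|\nabla\Delta_j\|_{L^2(\Omega_k)}\le C2^{(j-k)/2}\,2^j\|\Delta_j\|_0\quad(j\le k),\qquad2^{k/2}\|\Delta_j\|_{L^2(\Gamma_C)}\le C2^{(k-j)/2}\,2^j\|\Delta_j\|_0\quad(j>k).$$

By Young's convolution inequality and (3), the sum over $k$ of the first two terms in (17) is at most $C\sum_j4^j\|\Delta_j\|_0^2\le C\|v\|_1^2$. □
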